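\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Up}{\mathrm U}
\newcommand{\Dn}{\mathrm D}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\ns}{n_\star}
\newcommand{\MTTF}{\mathrm{MTTF}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }

\begin{document}

\title{Reliability inference for semi-Markov models\\ with any number of trajectories of any length}
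\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonparametric likelihood estimator of a discrete-time semi-Markov model from $L$ independent trajectories of length $M$. Trevezas, Hamdaoui and Votsi obtained its Gaussian limit, and that of the associated reliability indicators, for fixed $M$, and left open a theory in which $M$ grows. We prove one limit theorem that holds whenever $L\to\infty$ and, for irreducible models with finite mean sojourns, whenever $LM\to\infty$. It requires no relation between $L$ and $M$ and no lower bound on the row exposures. Convergence takes place in a norm that controls the first $\kappa$ moments of the time to failure. When $M\to\infty$, it holds if and only if the sojourn times have finite moments of order $2\kappa$. Under finite variances, the discrete-time intensity of the hitting time has a Gaussian limit uniformly over the whole observation window, also for periodic and reducible models. The plug-in confidence intervals and simultaneous envelopes derived for fixed $M$ keep their asymptotic level. Finally, we find the exact growth condition on $(L,M)$ under which a given moment assumption permits inference on the unrestricted mean time to failure at the parametric rate.
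\end{abstract}

\section{Introduction}

In a semi-Markov system the chance of leaving a state depends on the time already spent there. Recording this age together with the state produces a Markov chain, called the coupled chain. Reliability indicators such as the mean time to failure (MTTF) and the discrete-time intensity of the hitting time (DTIHT) are functionals of its transition matrix; see \citet{BL08}. From $L$ independent trajectories observed at times $0,\ldots,M$, the matrix is estimated by transition frequencies and the indicators by substitution.

\citet[Theorem~1]{THV26} prove strong consistency and joint asymptotic normality of the empirical initial law and transition matrix when $M$ is fixed and $L\to\infty$. They deduce confidence procedures for restricted moments of the time to failure and for the DTIHT sequence. Their argument is finite-dimensional, whereas the number of rows of the matrix grows with $M$. In their conclusion they leave open a unified theorem for fixed $M$, fixed $L$ and joint growth. They expect the last regime to require, among other conditions, that the smallest mean exposure of the rows used by the target tends to infinity. For geometric sojourn tails this allows only $M=O(\log L)$.

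The two extreme regimes have separate literatures. \citet{TL11} treat finitely many coordinates of the likelihood estimator in each of them. For one long trajectory, \citet{Lim04} gives a functional limit theorem for the empirical kernel, and \citet{OHY23} obtain limits for the kernel, transition function and reliability in the product topology. \citet{BT26} study stationary functionals and the bootstrap for one trajectory of a countable Markov chain. For many censored trajectories, product-limit estimators are analysed by \citet{Gill80} and \citet{PSH01}. \citet{LD26} let both $L$ and $M$ vary for Markov chains on a finite set and obtain concentration bounds that depend on the smallest stationary probability. To our knowledge, no Gaussian limit that is uniform over all ages, or over all times in the window, is available under arbitrary joint growth.

There are two difficulties. The rows of large age are visited rarely or never, yet they enter the MTTF and the late DTIHT ordinates. Also, the censoring of a sojourn is determined by the earlier sojourns of the same trajectory. As discussed by \citet{Gill80} and \citet{PSH01}, this destroys the martingale structure in the age scale on which the whole-line theory of \citet{Gill83} rests. We split the ages at $M/2$. Below $M/2$, we write the observed scores as conditional expectations of scores of completed sojourns, which gives a maximal inequality. Above $M/2$, each trajectory contributes at most one sojourn, and the martingale structure returns.

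The paper makes four contributions. First, Theorem~\ref{thm:main} extends the theorem of \citet{THV26} to all three regimes and to convergence in norm, under a moment condition that is necessary and sufficient. The estimator is unchanged, and no exposure condition is needed. Second, Theorems~\ref{thm:ttf} and~\ref{thm:dtiht} give limits for the law of the time to failure and for the entire DTIHT sequence. For an irreducible model with finite means and a given initial state, the uniform error of the DTIHT is $O_p\{(LM)^{-1/2}\}$ as $M\to\infty$ if and only if all sojourn variances are finite. Third, Theorem~\ref{thm:inference} shows that the plug-in intervals and studentized envelopes remain valid. Fourth, Proposition~\ref{prop:threshold} treats the unrestricted MTTF. For irreducible models with moments of order $\beta\ge2$, the exact condition is $L=O(M^{2\beta-3})$.

Several tools are borrowed. The construction of trajectories from independent lists is that of \citet{Bil61}. The stopped ratio of survival functions, the linear bounds in probability and the summation by parts follow \citet{Gill83}. The use of Wiener's lemma in renewal theory goes back to \citet{EFP49}, and its use in the estimation of renewal functions from complete independent observations to \citet{GP93}.

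Section~\ref{S:2} describes the model and the sampling designs. Section~\ref{S:3} expresses the indicators in suitable sequence spaces. Section~\ref{S:4} contains the limit theorems and the confidence procedures. Section~\ref{S:5} deals with the restriction effect, and Section~\ref{S:6} concludes.

\section{Semi-Markov framework and notation}\label{S:2}

This section introduces the coupled chain and the sequences $(L,M)$ along which limits are taken. The model is fixed throughout. Constants $c,C>0$ may depend on it, but not on $L$ or $M$.

\subsection{Semi-Markov kernel and coupled chain}

Let $E$ be a finite set. A sojourn in $i\in E$ has a length $\xi\ge1$ and a destination $Y$, with
\[
\PP_i(Y=j,\xi=k)=q_{ij}(k),\qquad H_i(u)=\PP_i(\xi>u).
\]
The embedded chain has transition matrix $\mathbf p=\sum_kq(k)$. The coupled chain $X_m=(Z_m,U_m)$ records the state and the age at time $m$. It starts at $(i,0)$ with probability $\alpha_i$. From $(i,u)$ it makes a step of type $j\in E$, to $(j,0)$, or a step of type $+$, to $(i,u+1)$, with probabilities
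\[
p_{i,u;j}=q_{ij}(u+1)/H_i(u),\qquad p_{i,u;+}=H_i(u+1)/H_i(u).
\]
Here and below $0/0=0$. We write $p_{i,u}$ for the row vector indexed by $E\cup\{+\}$. Recorded jumps from $i$ to $i$ are allowed, so that an absorbing state can be coded by $q_{ii}(1)=1$. States that cannot be reached from $\alpha$ are deleted.

\subsection{Exposures and sampling designs}

Let $t_i$ be the first time $t$ with $\PP\{X_t=(i,0)\}>0$, and put $M_i=M-t_i$. We assume $M>\max_it_i$ to simplify the notation; for a smaller fixed $M$ the states not yet entered are left out. For $u\ge0$, let $\nu_i(u)$ be the number of visits of the $L$ trajectories to $(i,0)$ up to time $M-1-u$, and set
\[
n_i(u)=\EE\nu_i(u),\qquad n_i=n_i(0).
\]
The mean number of visits to $(i,u)$ before time $M$ is $n_i(u)H_i(u)$. This is $L\pi_{(i,u)\mid M}$ in the notation of \citet{THV26}. Note that $n_i(u)>0$ exactly when $u<M_i$.

\begin{defn}
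The model is \emph{recurrent} if $\mathbf p$ is irreducible and all mean sojourn times are finite. Put $\ns=LM$ for a recurrent model and $\ns=L$ for any other model. An \emph{admissible design} is a sequence of pairs $(L,M)$ such that $\ns\to\infty$ and $M\to M_\infty\in\mathbb N\cup\{\infty\}$.
\end{defn}

Convergence of $M$ can always be arranged by passing to subsequences. All limits below are taken along an admissible design. The limits
\[
\rho_i(u)=\lim n_i(u)/n_i,\qquad \lambda_i^2=\lim \ns/n_i<\infty
\]
exist, by monotonicity and the elementary renewal theorem. If $M_\infty=\infty$, then $\rho_i\equiv1$. If in addition the model is recurrent, $\lambda_i^2$ is the mean return time to $(i,0)$.

\begin{proposition}\label{prop:exposure}
For $0\le u<M_i$,
\begin{equation}\label{eq:exposure}
n_i(u)\ge c\,n_i\,(M_i-u)/M.
\end{equation}
Moreover, $\nu_i(u)/n_i(u)\to1$ in probability if $u$ is fixed and $\rho_i(u)>0$, and also if $u=\lceil M/2\rceil$ and $M\to\infty$.
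\end{proposition}

\begin{proof}
Let $V(k)$ be the mean number of visits to $(i,0)$ at times $0,\ldots,k-1$ for a chain started there, and let $\varphi=\PP\{X_{t_i}=(i,0)\}$. By the strong Markov property, the mean number of visits of one trajectory during any $k$ consecutive times is at most $V(k)$. With $k=M_i-u$ we obtain $n_i\le2LMV(k)/k$ and $n_i(u)\ge L\varphi V(k)$. This gives \eqref{eq:exposure}. The same property yields
\[
\VV\nu_i(u)\le2n_i(u)V(k+t_i)\le2(1+t_i)\,n_i(u)^2/(L\varphi),
\]
which proves the second claim when $L\to\infty$. Along a subsequence with constant $L$, the model is recurrent and $M-u\to\infty$. The law of large numbers for renewal processes then applies to each trajectory.
\end{proof}

\section{Evaluation of reliability indicators}\label{S:3}

We write the indicators as convolutions, so that they lie in spaces that do not depend on $M$. A sequence $x$ on $\mathbb N_0$ is identified with the power series $\sum_ux(u)z^u$. Products of sequences are convolutions, and $x[z]$ is the value of the series at $z$. The truncation $x(u)\ind{u<K}$ is denoted by $\langle x\rangle_K$.

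\subsection{Time to failure and intensity of the hitting time}

The kernel is recovered from the rows by
\begin{equation}\label{eq:map}
H_i(u)=\prod_{v<u}p_{i,v;+},\qquad q_{ij}(u+1)=H_i(u)\,p_{i,u;j}.
\end{equation}
If the unexposed rows, those with $u\ge M_i$, are replaced by zero, these formulas give
\[
q^M_{ij}(k)=q_{ij}(k)\ind{k\le M_i},\qquad H^M_i(u)=H_i(u)\ind{u\le M_i}.
\]
Partition $E$ into nonempty sets $\Up$ and $\Dn$ of operational and failed states, and let $T_\Dn$ be the hitting time of $\Dn$. Define the vectors of sequences
\begin{equation}\label{eq:indicators}
R^M_\Up=(I-q^M_{\Up\Up})^{-1}\langle H^M_\Up\rangle_M,\qquad
r^M=(I-q^M)^{-1}b^M,\qquad
b^M_i=\ind{i\in\Up}\sum_{j\in\Dn}q^M_{ij},
\end{equation}
with $R^M_i=0$ for $i\in\Dn$. The superscript is omitted when $M=\infty$.

Expanding the inverses gives sums over paths of the coupled chain, decomposed at their jump times. In particular, $\alpha r(m)=\PP(Z_{m-1}\in\Up,Z_m\in\Dn)$ is the DTIHT. The sequence $\alpha R^M$ is the survival function of the time until the chain fails, reaches age $M$ or uses an unexposed row. When all rows of age less than $M$ are exposed, this is the age-restricted time $T_{\Dn,M}$ of \citet{THV26}. Its factorial moments are
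\begin{equation}\label{eq:moments}
k\sum_{m\ge0}m(m-1)\cdots(m-k+2)\,\alpha R^M(m),\qquad k\ge1,
\end{equation}
and the first of them is $\MTTF_M=\alpha R^M[1]$. A path started from $\alpha$ uses only exposed rows before time $M$. Hence, if $\alpha_i>0$,
\begin{equation}\label{eq:agree}
r^M_i(m)=r_i(m)\quad(m\le M),\qquad R^M_i(m)=R_i(m)\quad(m<M).
\end{equation}
The calendar-truncated means are therefore $\EE(T_\Dn\wedge k)=\sum_{m<k}\alpha R^M(m)$ for $k\le M$.

\subsection{Sequence spaces}

Fix integers $\kappa,d\ge1$ and put $\omega(u)=(1+u)^{\kappa-1}$. Let $\cA_\kappa$ be the convolution algebra with norm $\sum_u\omega(u)|x(u)|$. By the Wiener--Gelfand theorem, a square matrix with entries in $\cA_\kappa$ is invertible over $\cA_\kappa$ if its value at every $|z|\le1$ is invertible. Inversion is continuous near such a matrix.

Let $\cB_{\kappa,d}$ be the Banach space of sequences for which $\sum\omega(u)x(u)$ converges along each residue class modulo $d$, with norm
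\[
\|x\|_{\cB_{\kappa,d}}=\max_{0\le l<d}\ \sup_{k}\Big|\sum_{u\le k,\ u\equiv l}\omega(u)x(u)\Big|.
\]
Values $d>1$ are needed only for periodic models. The truncations are contractions of $\cB_{\kappa,d}$ and converge pointwise to the identity. Multiplication by $(1-z^d)^{-1}$ maps $\cB_{1,d}$ isometrically onto $\mathsf c_d$, the space of sequences that converge along each residue class, with the supremum norm.

We shall often use Abel's inequality. If $w_v\in[0,w]$ is monotone in $v$, then
\begin{equation}\label{eq:abel}
\Big|\sum_{v\le k}w_vx_v\Big|\le2w\max_{k'\le k}\Big|\sum_{v\le k'}x_v\Big|,
\end{equation}
and the factor $2$ can be omitted if $w_v$ is non-increasing. It shows that the forms \eqref{eq:moments} with $k\le\kappa$, and all partial sums, are uniformly bounded on $\cB_{\kappa,1}$. Applied to $\omega(u+t)/\omega(u)$, it shows that multiplication by $z^t$ has norm at most $\omega(t)$. Consequently,
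\begin{equation}\label{eq:module}
\|xy\|_{\cB_{\kappa,d}}\le\|x\|_{\cA_\kappa}\|y\|_{\cB_{\kappa,d}}.
\end{equation}

\section{Estimation and inference}\label{S:4}

We first prove the limit theorem for the estimated coupled chain. We then transfer it to the two families of indicators and to the confidence procedures.

\subsection{Coupled chain estimation}

Let $\wh\alpha$ be the empirical initial law. Let $N_{i,u}$ be the number of visits to $(i,u)$ before time $M$, and $N_{i,u;y}$ the number of these followed by a step of type $y$. The estimator of \citet{THV26} is
\[
\wh p_{i,u;y}=N_{i,u;y}/N_{i,u}.
\]
An unvisited row is thus estimated by zero, and we keep this value in all calculations. Substitution in \eqref{eq:map} and \eqref{eq:indicators} defines $\wh q,\wh H,\wh b,\wh R,\wh r$. By the path expansion, $\wh\alpha\wh R$ and $\wh\alpha\wh r(m)$, $m\le M$, coincide with the matrix plug-in formulas of that paper.

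Write $\Lambda(x)=\operatorname{diag}(x)-x^\top x$. Consider independent Gaussian vectors
\[
W_\alpha\sim\mathcal N\{0,\Lambda(\alpha)\},\qquad
W_{i,u}\sim\mathcal N\Big\{0,\frac{\Lambda(p_{i,u})}{\rho_i(u)H_i(u)}\Big\},
\]
with $W_{i,u}=0$ when the denominator vanishes. Let $(G^q_i,G^H_i)$ be the image of $(W_{i,u})_u$ under the coordinatewise differential of \eqref{eq:map} at the rows that define $q^{M_\infty}$. For uncensored sojourns the product-limit estimator is the empirical law. Hence, when $M_\infty=\infty$,
\begin{equation}\label{eq:bridge}
G^q_{ij}(k)=\mathbb G_i\big(\ind{Y=j,\xi=k}\big),\qquad G^H_i(u)=\mathbb G_i\big(\ind{\xi>u}\big),
\end{equation}
where the $\mathbb G_i$ are independent $\PP_i$-Brownian bridges.

The plug-in covariances are represented in the same way. Given the data, let
\[
\alpha^*\sim\mathcal N\{0,\Lambda(\wh\alpha)/L\},\qquad W^*_{i,u}\sim\mathcal N\{0,\Lambda(\wh p_{i,u})/N_{i,u}\}
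\]
be independent. We denote by $q^*,H^*,b^*,R^*,r^*$ the coordinatewise differentials of the estimators at $\wh p$ in the direction $W^*$. A starred quantity \emph{converges conditionally} if the bounded Lipschitz distance between its conditional law and the limit law tends to zero in probability.

\begin{theorem}\label{thm:main}
Consider any admissible design and any integers $\kappa,d\ge1$.
\begin{enumerate}
\item[(a)] If $\rho_i(u)H_i(u)>0$, then $\wh p_{i,u}\to p_{i,u}$ almost surely, the samples being taken from one sequence of infinite trajectories. For finitely many such rows, the vectors $\sqrt{n_i}(\wh p_{i,u}-p_{i,u})$ converge jointly in law to the $W_{i,u}$. If $L\to\infty$, then $\wh\alpha\to\alpha$ almost surely, and $\sqrt L(\wh\alpha-\alpha)\to W_\alpha$ jointly with these limits and with those in \textup{(b)}.
\item[(b)] Jointly for all states with $\EE_i\xi^{2\kappa}<\infty$, and for all states if $M_\infty<\infty$,
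\[
\sqrt{n_i}\,\big(\wh q_i-q_i^M,\ \wh H_i-H^M_i\big)\xrightarrow{d}(G^q_i,G^H_i),
\]
each component being an element of $\cB_{\kappa,d}$. Also $(\wh q_i,\wh H_i)\to(q_i^{M_\infty},H_i^{M_\infty})$ in $\cA_\kappa$, in probability.
\item[(c)] For the same states, $\sqrt{n_i}(q_i^*,H_i^*)$ converges conditionally to the same limit.
\item[(d)] Conversely, if $M\to\infty$ and $\sqrt{n_i}\|\wh H_i-H^M_i\|_{\cB_{\kappa,1}}=O_p(1)$, then $\EE_i\xi^{2\kappa}<\infty$.
\end{enumerate}
\end{theorem}

For fixed $M$, part (a) is Theorem~1 of \citet{THV26}.

\begin{proof}
Attach to each state an independent list of i.i.d.\ pairs $(Y_r,\xi_r)$ with the sojourn law of that state, independently of the initial states. Run the $L$ trajectories simultaneously. At each entry into a state, use the first unused pair of its list, breaking ties by the label of the trajectory. This construction has the correct law.

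Fix $i$ and drop it from the notation, except in $M_i$. Let $\varepsilon_r(u,y)$ be the indicator that sojourn $r$ makes a step of type $y$ at age $u$, minus $p_{u;y}\ind{\xi_r>u}$. For fixed $r$ these are martingale differences in $u$, with covariance matrix $H(u)\Lambda(p_u)$. We have
\begin{equation}\label{eq:scores}
N_u=\sum_{r\le\nu(u)}\ind{\xi_r>u},\qquad
S_{u;y}:=N_{u;y}-p_{u;y}N_u=\sum_{r\le\nu(u)}\varepsilon_r(u,y).
\end{equation}

\step{Step 1. Parts (a) and (d).}
Fix $u$ with $\rho(u)H(u)>0$. By Proposition~\ref{prop:exposure}, $N_u/n\to\rho(u)H(u)$ in probability. By the same proposition and Kolmogorov's inequality, replacing $\nu(u)$ by $\lfloor n(u)\rfloor$ changes $S_{u;y}$ by $o_p(\sqrt n)$. The multivariate central limit theorem, applied to the independent lists and initial states, gives the joint limit in (a).

The vector $\wh p_u$ is the empirical law of the first $N_u$ terms of an i.i.d.\ sequence that does not depend on $M$. By Hoeffding's inequality, the probability that $N_u\ge cL$ and $|\wh p_u-p_u|>\epsilon$ for some $M$ is summable in $L$. If the row is exposed at horizon $M_0$, then for a suitable $c$ the strong law gives $N_u\ge cL$ for all $M\ge M_0$ and all large $L$. Thus $\wh p_u\to p_u$ almost surely as $L\to\infty$, uniformly in $M\ge M_0$. In a recurrent model it also converges almost surely as $M\to\infty$ for each $L$, because $N_u\to\infty$. The claim on $\wh\alpha$ is the strong law. This proves (a).

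For (d), put $F_k=\sum_{u\le k}\omega(u)\ind{\xi>u}$. By (a) and \eqref{eq:bridge}, the $k$th weighted partial sum of $\sqrt n(\wh H-H^M)$ converges to $\mathcal N(0,\VV F_k)$. The hypothesis forces $\sup_k\VV F_k<\infty$. Fatou's lemma, applied to the squared difference of two independent copies, gives $\EE F_\infty^2<\infty$. Since $F_\infty\ge\xi^\kappa/\kappa$, (d) follows.

If $M_\infty<\infty$ or $\xi$ is bounded, (b) and (c) involve finitely many coordinates and follow from (a). From now on $M\to\infty$ and $H(u)>0$ for all $u$.

\step{Step 2. A maximal inequality in the age variable.}
Fix $y$ and deterministic numbers $h_v$, $v<M$, and put $s_v=h_v^2H(v)p_{v;y}(1-p_{v;y})$. We claim that
\begin{equation}\label{eq:maximal}
\EE\Big[\max_k\Big(\sum_{v\le k}h_vS_{v;y}\Big)^2;\ \nu(0)\le2n\Big]\le32\,n\sum_vs_v .
\end{equation}
Let $\Xi(r,k)=\sum_{r'\le r}\sum_{v\le k}h_v\varepsilon_{r'}(v,y)$. The difference between $\Xi(\nu(0),k)$ and $\sum_{v\le k}h_vS_{v;y}$ is
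\[
\sum_{\ell=1}^L\sum_{v\le k}\sum_{m=M}^{M-1+v}h_v\ind{X^{(\ell)}_m=(i,v)}
\big(\ind{\text{the next step has type }y}-p_{v;y}\big).
\]
By the Markov property it has conditional mean zero given the data. The variable $\nu(0)$ is observed. By Jensen's inequality, the left side of \eqref{eq:maximal} is therefore at most $\EE\max_{r\le2n}\max_k\Xi(r,k)^2$. Now $\max_k|\Xi(r,k)|$ is a submartingale in $r$, and $\Xi(\lfloor2n\rfloor,k)$ is a martingale in $k$. Two applications of Doob's inequality give \eqref{eq:maximal}.

\step{Step 3. Ages above half the horizon.}
Let $a=\lceil M/2\rceil$. A trajectory visits $(i,a)$ at most once before time $M$. All its visits to $(i,v)$, $v\ge a$, before time $M$ belong to that sojourn. For $v\ge a$, let $\mathcal H_v$ be generated by the $L$ first hitting times of $(i,a)$ and by the steps of the corresponding sojourns at ages $a,\ldots,v-1$. Then $N_v$ is $\mathcal H_v$-measurable. By the strong Markov property, $(N_{v;y})_y$ is multinomial with parameters $(N_v,p_v)$ given $\mathcal H_v$. Moreover, $N_v$ is binomial with mean $n(v)H(v)$, so that
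\begin{equation}\label{eq:inverse}
\EE\big[N_v^{-1};N_v>0\big]\le\EE\frac2{N_v+1}\le\frac2{n(v)H(v)},\qquad a\le v<M_i .
\end{equation}

\step{Step 4. Linear bounds.}
The counts $N_u$ are non-increasing. Put
\[
\tau=\min\{u:N_u=0\}\le M_i,\qquad
\zeta(u)=\frac{\wh H(u\wedge\tau)}{H(u\wedge\tau)},\qquad
w_u=\frac{\wh H(u)}{N_u}\quad(u<\tau),
\]
and $w_u=0$ for $u\ge\tau$. By Step 1, $\tau\to\infty$ in probability. Since $\wh H(u+1)=w_uN_{u;+}$ and $N_{u+1}\le N_{u;+}$, the weights $w_u$ are non-decreasing on $u<\tau$. Also
\begin{equation}\label{eq:zeta}
\zeta(u+1)-\zeta(u)=w_uS_{u;+}/H(u+1).
\end{equation}
We show that
\begin{equation}\label{eq:linear}
n\max_{u<a}w_u=O_p(1),\qquad \sup_u\zeta(u)=O_p(1),\qquad n(\tau)H(\tau)=O_p(1).
\end{equation}
By Proposition~\ref{prop:exposure}, there is $c_0>0$ such that $c_0n\le\nu(a)\le\nu(0)\le2n$ with probability tending to one. We work on this event. For $u\le a$, the count $N_u$ is then at least the binomial variable $\#\{r\le\lceil c_0n\rceil:\xi_r>u\}$.

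Fix a large $A$, and let $u_0$ be the largest $u\le a$ with $nH(u)\ge A$. Put $S^\sharp=\max_{k<u_0}|\sum_{v\le k}S_{v;+}/H(v+1)|$. For $h_v=1/H(v+1)$ and $y=+$ one has $s_v=1/H(v+1)-1/H(v)$, so \eqref{eq:maximal} gives the bound $32n/H(u_0)$. By Chebyshev's inequality, outside a set of probability at most $C/A$,
\[
S^\sharp\le c_0n/8,\qquad N_{u_0}\ge c_0nH(u_0)/2 .
\]
Then \eqref{eq:abel} and \eqref{eq:zeta} give
\[
\zeta(u_0)\le1+2w_{u_0}S^\sharp=1+2\zeta(u_0)H(u_0)S^\sharp/N_{u_0}\le1+\zeta(u_0)/2 .
\]
Hence $\zeta(u_0)\le2$ and $w_u\le4/(c_0n)$ for $u\le u_0$. If $u_0<a$, then for $u>u_0$ we have $w_u\le\wh H(u_0+1)=w_{u_0}N_{u_0;+}$. Here $\EE N_{u_0;+}\le nH(u_0+1)<A$, so $N_{u_0;+}\le A^2$ outside a set of probability $1/A$. This proves the first bound in \eqref{eq:linear}.

For $1\le u\le a\wedge\tau$, we have $\zeta(u)\le w_{u-1}\#\{r\le2n:\xi_r>u\}/H(u)$. The factor after $w_{u-1}$ is a non-negative martingale in $u$ with mean at most $2n$. Hence $\max_{u\le a}\zeta(u)=O_p(1)$. For $u\ge a$, write
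\[
\zeta(u)=\zeta(a)\zeta'(u),\qquad \zeta'(u)=\prod_{a\le v<u\wedge\tau}\wh p_{v;+}/p_{v;+}.
\]
By Step 3, $\zeta'$ is a non-negative $(\mathcal H_u)$-martingale with mean one. The second bound follows.

Finally, let $u_1$ be the largest $u$ with $n(u)H(u)\ge A$. The event $n(\tau)H(\tau)\ge A$ is the event $N_{u_1}=0$. Its probability is at most $e^{-A}$ if $u_1\ge a$, and at most $e^{-c_0A}+o(1)$ otherwise. This proves the third bound.

\step{Step 5. Part (b).}
Put $e(K)=\EE(\xi^{2\kappa};\xi>K)$, which tends to zero as $K\to\infty$. For $u\le M_i$ and $u<M_i$, respectively,
\begin{align}
\wh H(u)-H(u)&=H(u)\{\zeta(u)-1\}-\zeta(\tau)H(u)\ind{u>\tau},\label{eq:decH}\\
\wh q_j(u+1)-q_j(u+1)&=p_{u;j}H(u)\{\zeta(u)-1\}+w_uS_{u;j}-\zeta(\tau)q_j(u+1)\ind{u\ge\tau}.\label{eq:decq}
\end{align}
All later coordinates of the errors in (b) vanish. We bound the $\cB_{\kappa,d}$-norm of the part $u>K$.

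The last terms in \eqref{eq:decH} and \eqref{eq:decq} contribute at most $C\zeta(\tau)\sum_{\tau\le u<M_i}\omega(u)H(u)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{u\ge k}\omega(u)H(u)\le\EE(\xi^\kappa;\xi>k)\le\{H(k)e(k)\}^{1/2}.
\end{equation}
From \eqref{eq:exposure} and \eqref{eq:linear} we get
\begin{equation}\label{eq:tau}
nH(\tau)\ind{\tau\le a}=O_p(1),\qquad
(M_i-\tau)H(\tau)\ind{\tau>a}=O_p\big(M\{H(a)/n\}^{1/2}\big).
\end{equation}
Indeed, the second quantity is both $O_p(M/n)$ and at most $MH(a)$. Since $M^{2\kappa}H(a)\le4^\kappa e(a)$, the contribution of the last terms is $n^{-1/2}O_p\{e(\tau)^{1/2}+e(a)^{1/2}\}=o_p(n^{-1/2})$.

The first terms lead to finitely many processes $\sum_{u\le k}g(u)H(u)\{\zeta(u)-1\}$, one for each component and residue class. Here $g$ is deterministic, is supported in $(K,M_i]$, and satisfies $0\le g\le C\omega$. With $\Gamma_v=\sum_{u>v}g(u)H(u)$, such a sum equals $\sum_{v<k}(\Gamma_v-\Gamma_k)\{\zeta(v+1)-\zeta(v)\}$. The ratio $(\Gamma_v-\Gamma_k)/\Gamma_v$ is non-increasing in $v<k$ and lies in $[0,1]$. By \eqref{eq:abel} and \eqref{eq:zeta}, it remains to bound
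\begin{equation}\label{eq:target}
\max_k\Big|\sum_{v<k}w_vh_vS_{v;y}\Big|
\end{equation}
with $y=+$ and $h_v=\Gamma_v/H(v+1)$. The middle term of \eqref{eq:decq} also has the form \eqref{eq:target}, with $y=j$ and $0\le h_v\le\omega(v+1)\ind{K<v<M_i}$. In both cases
\begin{equation}\label{eq:sv}
\sum_vs_v\le Ce(K),\qquad s_v\le CM^{2\kappa-2}(M_i-v)^2\{H(v)-H(v+1)\}\quad(v<M_i).
\end{equation}
The second bound holds because $h_v\le CM^{\kappa-1}(M_i-v)$. The first is immediate for $y=j$. For $y=+$, let $F=\sum_ug(u)\ind{\xi_1>u}\le C\xi_1^\kappa\ind{\xi_1>K}$. Then $F-\EE F=\sum_vh_v\varepsilon_1(v,+)$, so that $\sum_vs_v=\VV F\le Ce(K)$.

By \eqref{eq:abel}, \eqref{eq:maximal} and \eqref{eq:linear}, the ages $v<a$ contribute $O_p(\{e(K)/n\}^{1/2})$ to \eqref{eq:target}, uniformly in $K$. For $a\le v<\tau$ we have $w_v=\zeta(a)\zeta'(v)H(v)/N_v$. On the event $\sup\zeta'\le A$, the sum over these ages is therefore $\zeta(a)$ times the martingale
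\[
\sum_{a\le v<k}\{\zeta'(v)\wedge A\}H(v)h_vS_{v;y}/N_v .
\]
By \eqref{eq:inverse}, its variance is at most $2A^2\sum_{a\le v<M_i}s_v/n(v)$. By \eqref{eq:exposure},
\begin{equation}\label{eq:late}
\sum_{a\le v<M_i}\frac{M^{2\kappa-2}(M_i-v)^2\{H(v)-H(v+1)\}}{n(v)}\le\frac{CM^{2\kappa}H(a)}n\le\frac{Ce(a)}n .
\end{equation}
Doob's inequality now shows that the ages $v\ge a$ contribute $o_p(n^{-1/2})$.

The part $u>K$ of the normalized errors thus has norm $O_p\{e(K)^{1/2}\}+o_p(1)$, where the $O_p$ term is uniform in $K$. Together with (a), this gives tightness in $\cB_{\kappa,d}$ and identifies the limit. Convergence in $\cA_\kappa$ follows from coordinatewise consistency and from the domination $\wh q_j(u+1)\le\wh H(u)\le H(u)\sup\zeta$.

\step{Step 6. Part (c).}
The finite-dimensional conditional covariances converge by Step 1. For the tails, note that $W^*_{v;y}=0$ when $\wh p_{v;y}=0$. Therefore
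\[
H^*(u)=\wh H(u)\sum_{v<u}W^*_{v;+}/\wh p_{v;+},\qquad
q_j^*(u+1)=\wh p_{u;j}H^*(u)+\wh H(u)W^*_{u;j}.
\]
The summation by parts of Step 5 reduces the problem to sums $\sum_{v<k}\wh h_v\wh H(v)W^*_{v;y}$. Here $\wh h_v$ and $\wh s_v$ are defined as before, with $(\wh H,\wh p)$ in place of $(H,p)$. The terms are conditionally independent, with variances $w_v\wh s_v$.

The sequence $\wh H$ is the survival function of a law on $\{1,\ldots,M_i+1\}$, and \eqref{eq:sv} applies to this law. Its tail moment is at most $e(K)\sup\zeta$, because $\wh H\le H\sup\zeta$. Hence $\sum_{v<a}w_v\wh s_v=O_p\{e(K)/n\}$, uniformly in $K$. For $a\le v<\tau$,
\[
w_v\wh s_v\le C(\sup\zeta)^2M^{2\kappa-2}(M_i-v)^2H(v)^2(1-\wh p_{v;+})/N_v .
\]
By Step 3, $\EE[(1-\wh p_{v;+})/N_v;N_v>0]\le2(1-p_{v;+})/\{n(v)H(v)\}$. So \eqref{eq:late} gives $\sum_{v\ge a}w_v\wh s_v=O_p\{e(a)/n\}$. Kolmogorov's inequality, applied conditionally, gives the same tail bound as in Step 5 and proves (c).
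\end{proof}

\subsection{Time to failure}

From now on all states are placed on the common scale $\sqrt{\ns}$, and we write $\widetilde G_i=\lambda_iG_i$.

\begin{theorem}\label{thm:ttf}
Suppose that $\Dn$ can be reached from every operational state and that $\EE_i\xi^{2\kappa}<\infty$ for $i\in\Up$. Along every admissible design,
\[
\sqrt{\ns}\,(\wh R_\Up-R^M_\Up)\xrightarrow{d}
\mathcal Z^R_\Up=(I-q^{M_\infty}_{\Up\Up})^{-1}\big(\langle\widetilde G^H_\Up\rangle_{M_\infty}+\widetilde G^q_{\Up\Up}R^{M_\infty}_\Up\big)
\]
with components in $\cB_{\kappa,1}$, and $\sqrt{\ns}R^*_\Up$ converges conditionally to the same limit.
\end{theorem}

\begin{proof}
Omitting the subscripts $\Up$, we have
\[
\wh R-R^M=(I-\wh q)^{-1}\big\{\langle\wh H-H^M\rangle_M+(\wh q-q^M)R^M\big\},\qquad
R^*=(I-\wh q)^{-1}\big\{\langle H^*\rangle_M+q^*\wh R\big\}.
\]
For $|z|\le1$, the entries of $q^{M_\infty}[z]$ are bounded in modulus by those of $\mathbf p_{\Up\Up}$, whose spectral radius is less than one. Thus $I-q^{M_\infty}$ is invertible over $\cA_\kappa$. By Theorem~\ref{thm:main}(b), $(I-\wh q)^{-1}$, $\wh R$ and $R^M$ converge in $\cA_\kappa$, in probability. The result follows from \eqref{eq:module}, Theorem~\ref{thm:main}(b,c) and the extended continuous mapping theorem.
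\end{proof}

The theorem gives the joint limit of the first $\kappa$ restricted factorial moments and of all calendar-truncated means. For example, let $M\to\infty$, let $\theta_j=R_j[1]$ be the MTTF from state $j$, and put $g=\alpha_\Up(I-\mathbf p_{\Up\Up})^{-1}$. By \eqref{eq:bridge},
\begin{equation}\label{eq:variance}
\sqrt{\ns}\,\big(\alpha\wh R[1]-\MTTF_M\big)\xrightarrow{d}
\mathcal N\Big\{0,\sum_{i\in\Up}\lambda_i^2g_i^2\,\VV_i(\xi+\theta_Y)\Big\}.
\end{equation}

\subsection{The whole DTIHT sequence}

The matrix $I-q[z]$ is singular at $z=1$, so the preceding proof does not apply to $r$. In addition, $\wh q$ can be defective, and the lost mass accumulates over a number of cycles of order $M$. We remove the singularity by a factorization and show that the lost mass is negligible.

The period of a closed communicating class of $\mathbf p$ is understood here as the greatest common divisor of the return times of the coupled chain to $(i,0)$, for $i$ in the class. Let $\bar d$ be the least common multiple of these periods. Define $\widetilde G^b$ from $\widetilde G^q$ as $b$ is defined from $q$.

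\begin{theorem}\label{thm:dtiht}
Consider any admissible design.
\begin{enumerate}
\item[(a)] Suppose that $\EE_i\xi^2<\infty$ for all $i$. The restrictions of $\wh r$, $r^M$ and $r^*$ to $\{0,\ldots,M\}$ have extensions $\check r$, $\check r^M$ and $\check r^*$ with components in $\mathsf c_{\bar d}$, the second one deterministic, such that
\[
\sqrt{\ns}\,(\check r-\check r^M)\xrightarrow{d}\mathcal Z^r=(I-q)^{-1}(\widetilde G^b+\widetilde G^qr)
\]
in the supremum norm, and $\sqrt{\ns}\,\check r^*$ converges conditionally to the same limit.
\item[(b)] Let the model be recurrent, let $M\to\infty$, and let $\alpha_{i_0}>0$. Then
\[
\max_{m\le M}|\wh r_{i_0}(m)-r_{i_0}(m)|=O_p\{(LM)^{-1/2}\}
\]
if and only if $\EE_i\xi^2<\infty$ for every $i\in E$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $M_\infty<\infty$, extend by zero and use the delta method. Let $M\to\infty$. In Steps 1--3 all matrices are restricted to one closed class, of period $d$, with a reference state labelled $1$.

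\step{Step 1. Factorization.}
There are phases $l_i\in\{0,\ldots,d-1\}$, with $l_1=0$, such that $k+l_j\equiv l_i$ modulo $d$ whenever $q_{ij}(k)>0$. Put $\mathbf v_i=z^{l_i}$ and $\mathbf h_i(u)=H_i(u)\ind{u\equiv l_i}$. For $u\equiv l_i$, the events $\xi+l_Y>u$ and $\xi>u$ coincide. Hence
\begin{equation}\label{eq:v}
(I-q)\mathbf v=(1-z^d)\mathbf h .
\end{equation}
It follows by multiplication that, as power series,
\begin{equation}\label{eq:factor}
(I-q)^{-1}=\frac{\mathbf C}{1-z^d},\qquad
\mathbf C=\{(1-z^d)I+z^d\mathbf v\mathbf e_1^\top\}\mathbf K^{-1},\qquad
\mathbf K=I-q+z^d\mathbf h\mathbf e_1^\top,
\end{equation}
and that $\det(I-q)=(1-z^d)\det\mathbf K$. These identities hold for every kernel of total mass one that respects the phases.

If the means are finite, $\mathbf K$ has entries in $\cA_1$. We show that it is invertible over $\cA_1$. Suppose that $|z|\le1$ and $q[z]x=x$ with $x\ne0$. At an index $i$ where $|x_i|$ is maximal, we must have $z^kx_j=x_i$ whenever $q_{ij}(k)>0$. By irreducibility $z^t=1$ for all return times $t$, so $z^d=1$. Thus $\mathbf K[z]$ is invertible when $z^d\ne1$. When $z^d=1$, it is conjugate to $\mathbf K[1]$ by $\operatorname{diag}(z^{l_i})$. Let $\varpi$ be the stationary law of $\mathbf p$. Then $\varpi\mathbf K[1]=(\varpi\mathbf h[1])\mathbf e_1^\top$, and $\varpi\mathbf h[1]\ge\varpi_1>0$. So $\mathbf K[1]x=0$ implies $x_1=0$ and $\mathbf px=x$, whence $x=0$. The Wiener--Gelfand theorem applies. We also find that every row of $\mathbf C[1]$ equals the positive vector $\varpi/(\varpi\mathbf h[1])$.

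\step{Step 2. The lost mass.}
Fix $i$ in the class and use the notation of the proof of Theorem~\ref{thm:main}, with $\kappa=1$. Here $n$ is of exact order $LM$. The masses missing from $\wh q_i$ and $q_i^M$ are $\wh\delta=\wh H(\tau)$ and $\delta^M=H(M_i)$. Put $\delta^*=H^*(\tau)=-\sum_{j,k}q^*_{j}(k)$. Since $\sum_{j,k}G^q_{j}(k)=-\lim_uG^H(u)=0$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:delta1}
|\wh\delta-\delta^M|+|\delta^*|=o_p(n^{-1/2}).
\end{equation}
We claim that also
\begin{equation}\label{eq:delta2}
(M_i-\tau)(\wh\delta+|\delta^*|)=o_p(n^{-1/2}).
\end{equation}
If $\wh\delta=0$, then $\delta^*=0$. Otherwise the conditional variance of $\delta^*$ is $\wh\delta^2\sum_{v<\tau}(1/N_{v;+}-1/N_v)$. This is at most $\wh\delta^2$, by telescoping with $N_{v;+}\ge N_{v+1}\vee1$. It suffices therefore to treat $\wh\delta$.

If $\xi$ is bounded, then $\wh\delta=0$ with probability tending to one. Otherwise $\wh\delta=\zeta(\tau)H(\tau)$, and on $\{\tau>a\}$ the claim follows from \eqref{eq:linear} and \eqref{eq:tau}. On $\{\tau\le a\}$ the same bounds give $\sqrt nM\wh\delta=O_p\{(M/L)^{1/2}\}$, which suffices if $L/M\to\infty$. Passing to subsequences, we may assume that $L/M$ is bounded.

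Fix $A$ and let $u_2=\min\{u:nH(u)\le A\}$, which tends to infinity. If $nH(\tau)\le A$ and $\wh\delta>0$, then $\tau\ge u_2$ and $N_{\tau-1;+}>0=N_\tau$. Some trajectory must then be at $(i,\tau)$ at time $M$. Since $\PP\{X_M=(i,u)\}\le H(u)$, inequality \eqref{eq:cs} bounds the probability of this event by
\[
L\sum_{u\ge u_2}H(u)\le C\{A\,e(u_2)L/M\}^{1/2}\longrightarrow0 .
\]
Letting $A\to\infty$ and using \eqref{eq:tau}, we get $\PP(\tau\le a,\wh\delta>0)\to0$. This proves \eqref{eq:delta2}.

\step{Step 3. The limit on a closed class.}
Let $k_i$ be the smallest integer above $M$ that is congruent to $l_i$. Add the masses $\wh\delta$, $\delta^M$ and $\delta^*$ to $\wh q_{i1}(k_i)$, $q^M_{i1}(k_i)$ and $q^*_{i1}(k_i)$, respectively. Denote the resulting arrays by $\check q$, $\check q^M$ and $\check q^*$. All three respect the phases. The rows of the first two have mass one, and those of the third have mass zero. Their tail sums vanish for $u\ge k_i$, and for $u<k_i$ they are
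\[
\check H(u)=\wh H(u\wedge\tau),\qquad \check H^M(u)=H(u\wedge M_i),\qquad \check H^*(u)=H^*(u\wedge\tau).
\]
Consequently
\[
\|(\check H-\check H^M)-(\wh H-H^M)\|_{\cA_1}\le(M_i-\tau)\wh\delta+(t_i+d)|\wh\delta-\delta^M|,
\]
and $\|\check H^*-H^*\|_{\cA_1}\le(M_i-\tau+t_i+d)|\delta^*|$. By Step 2, parts (b) and (c) of Theorem~\ref{thm:main}, with $\kappa=1$, hold for the completed arrays.

Let $\check{\mathbf h},\check{\mathbf K},\check{\mathbf C}$ be the objects of Step 1 for $\check q$, and use the analogous notation for $\check q^M$ and $\check q^*$. Define
\[
\check r=(I-\check q)^{-1}\wh b,\qquad \check r^M=(I-\check q^M)^{-1}b^M,\qquad
\check r^*=(I-\check q)^{-1}(b^*+\check q^*\check r).
\]
Since $k_i>M$, these are extensions as required. With $\mathbf y=(\check{\mathbf K}^M)^{-1}b^M$, formula \eqref{eq:factor} gives $\check r^M=\mathbf y+z^d(1-z^d)^{-1}\mathbf v\mathbf y_1$. Insert this in $\check r-\check r^M=(I-\check q)^{-1}\{\wh b-b^M+(\check q-\check q^M)\check r^M\}$ and use \eqref{eq:v} for both kernels. We obtain
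\begin{equation}\label{eq:rdiff}
\check r-\check r^M=\frac{\check{\mathbf C}}{1-z^d}
\Big\{\wh b-b^M+(\check q-\check q^M)\mathbf y-z^d(\check{\mathbf h}-\check{\mathbf h}^M)\mathbf y_1\Big\}.
\end{equation}
By Step 1, $\check{\mathbf C}$ and $\mathbf y$ converge in $\cA_1$, in probability. The three differences in braces, multiplied by $\sqrt{\ns}$, converge jointly in $\cB_{1,d}$. By \eqref{eq:module} and the isometry onto $\mathsf c_d$, the sequence $\sqrt{\ns}(\check r-\check r^M)$ converges in law in $\mathsf c_d\subset\mathsf c_{\bar d}$.

By linearity, $\check q^*\mathbf v=-(1-z^d)\check{\mathbf h}^*$. Hence $\check r^*$ is given by the right side of \eqref{eq:rdiff}, with the three differences replaced by $b^*,\check q^*,\check{\mathbf h}^*$ and with $\mathbf y$ replaced by $\check{\mathbf K}^{-1}\wh b$. Conditional convergence to the same limit follows.

\step{Step 4. Transient states.}
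Let $\mathrm T$ be the set of transient states and $\mathrm F$ its complement. As in Theorem~\ref{thm:ttf}, $(I-\wh q_{\mathrm{TT}})^{-1}$ converges in $\cA_1$. Put $\check r_{\mathrm T}=(I-\wh q_{\mathrm{TT}})^{-1}(\wh b_{\mathrm T}+\wh q_{\mathrm{TF}}\check r_{\mathrm F})$, and define $\check r^M_{\mathrm T}$ in the same way. Then $(1-z^{\bar d})\check r$ and $(1-z^{\bar d})\check r^M$ converge in $\cA_1$ on all of $E$, and
\[
(\check r-\check r^M)_{\mathrm T}=(I-\wh q_{\mathrm{TT}})^{-1}
\big\{(\wh b-b^M)_{\mathrm T}+(\wh q-q^M)_{\mathrm TE}\,\check r^M+\wh q_{\mathrm{TF}}(\check r-\check r^M)_{\mathrm F}\big\}.
\]
After multiplication by $\sqrt{\ns}$, the terms in braces converge jointly in $\mathsf c_{\bar d}$. For the middle one, move the factor $(1-z^{\bar d})^{-1}$ from $\check r^M$ to $\wh q-q^M$. Convolution is continuous from $\cA_1\times\mathsf c_{\bar d}$ to $\mathsf c_{\bar d}$, so the left side converges. The same argument applies to $\check r^*_{\mathrm T}=(I-\wh q_{\mathrm{TT}})^{-1}(b^*_{\mathrm T}+q^*_{\mathrm TE}\check r+\wh q_{\mathrm{TF}}\check r^*_{\mathrm F})$. The delta method for finitely many coordinates identifies the limit as $\mathcal Z^r$. This proves (a).

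\step{Step 5. Part (b).}
Sufficiency follows from (a) and \eqref{eq:agree}. For necessity, put
\[
x_{ij}=\{(I-q)^{-1}\}_{i_0i}\big(r_j+\ind{i\in\Up,j\in\Dn}\big),
\]
where the indicator is a constant power series, and let $x_{ij}(m)=0$ for $m<0$. By Theorem~\ref{thm:main}(a) and \eqref{eq:bridge}, the normalized error at a fixed time $m$ has a Gaussian limit with variance
\[
\sigma^2(m)=\sum_i\lambda_i^2\,\VV_i\{x_{iY}(m-\xi)\}.
\]
The assumed uniform rate forces $\sup_m\sigma^2(m)<\infty$. By Step 1, which needs only finite means, $(1-z^d)x_{ij}\in\mathsf c_d$. The sum of its $d$ limits is $\mathbf C_{i_0i}[1]\,(\mathbf Cb)_j[1]>0$, so one of them is some $\chi\ne0$. The support of $q_{ij}$ lies in one residue class. Thus, as $m\to\infty$ in a suitable class, $x_{ij}(m-k)-x_{ij}(m-k')\to\chi(k'-k)/d$ for all $k,k'$ in this support. Along this class, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
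\liminf_m\sigma^2(m)\ge\frac{\lambda_i^2\chi^2}{2d^2}\sum_{k,k'}q_{ij}(k)q_{ij}(k')(k-k')^2 .
\end{equation}
Since $\lambda_i>0$, every $q_{ij}$ has a finite second moment.
\end{proof}

\subsection{Confidence intervals and simultaneous envelopes}

We now include the estimation of the initial law. Its error has order $L^{-1/2}$, which can be much larger than $\ns^{-1/2}$. In a recurrent model it may dominate the early DTIHT ordinates and be negligible for the late ones. Studentization handles both scales at once.

Let $(\Theta_i^M,\wh\Theta_i,\Theta_i^*,\mathcal Z_i)$ denote either $(R_i^M,\wh R_i,R_i^*,\mathcal Z_i^R)$, in $\cB_{\kappa,1}$, or $(\check r_i^M,\check r_i,\check r_i^*,\mathcal Z_i^r)$, in $\mathsf c_{\bar d}$. For a linear form $f$, the target $f(\alpha\Theta^M)$ is estimated by $f(\wh\alpha\wh\Theta)$. Its plug-in standard error $\wh{\mathrm{se}}(f)$ is the conditional standard deviation of $f(\alpha^*\wh\Theta+\wh\alpha\Theta^*)$. For a finite set $\mathcal L$ of forms, let $\wh c_{1-\gamma}$ be the conditional $(1-\gamma)$-quantile of
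\[
\max_{f\in\mathcal L}|f(\alpha^*\wh\Theta+\wh\alpha\Theta^*)|/\wh{\mathrm{se}}(f).
\]
For a single moment \eqref{eq:moments} this gives the Wald interval of \citet{THV26}. For the evaluations at times $m\le M$ it gives their simultaneous Gaussian envelope, which does not depend on the extensions. Unvisited rows contribute zero to the covariances. Put
\[
\sigma_{L,M}^2(f)=\frac{\ns}L\,\VV f(W_\alpha\Theta^M)+\VV f(\alpha\mathcal Z).
\]

\begin{theorem}\label{thm:inference}
Assume the conditions of Theorem~\ref{thm:ttf} or of Theorem~\ref{thm:dtiht}\textup{(a)}, according to the target. Suppose that $L\to\infty$ or that $\alpha$ is a point mass. Let $\mathcal L=\mathcal L_{L,M}$ be nonempty finite sets of linear forms, of any cardinality, with uniformly bounded norms and with $\liminf\min_{f\in\mathcal L}\sigma_{L,M}(f)>0$. Then, for $0<\gamma<1$,
\[
\PP\big\{|f(\wh\alpha\wh\Theta)-f(\alpha\Theta^M)|\le\wh c_{1-\gamma}\,\wh{\mathrm{se}}(f)\ \text{for all }f\in\mathcal L\big\}\longrightarrow1-\gamma .
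\]
\end{theorem}

\begin{proof}
For a sequence $x$ and a vector $v$ of sum zero carried by the support of $\alpha$, set
\[
\phi_f(v,x)=\big\{(\ns/L)^{1/2}f(v\Theta^M)+f(x)\big\}/\sigma_{L,M}(f).
\]
By the Cauchy--Schwarz inequality, $|\phi_f(v,0)|^2\le\sum_iv_i^2/\alpha_i$. Hence the linear forms $\phi_f$ have uniformly bounded norms. Each $\phi_f(W_\alpha,\alpha\mathcal Z)$ is standard normal. With $\Delta=\sqrt{\ns}(\wh\Theta-\Theta^M)$,
\begin{align*}
\sqrt{\ns}\,f(\wh\alpha\wh\Theta-\alpha\Theta^M)/\sigma_{L,M}(f)&=\phi_f\big(\sqrt L(\wh\alpha-\alpha),\ \wh\alpha\Delta\big),\\
\sqrt{\ns}\,f(\alpha^*\wh\Theta+\wh\alpha\Theta^*)/\sigma_{L,M}(f)&=\phi_f\big(\sqrt L\alpha^*,\ \sqrt{\ns}\,\wh\alpha\Theta^*+\alpha^*\Delta\big).
\end{align*}
The argument in the first line converges in law to $(W_\alpha,\alpha\mathcal Z)$, and the one in the second line converges conditionally to the same pair. If $\alpha$ is a point mass, their first components are identically zero.

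The second line is conditionally centred normal, and its bounded Lipschitz distance to $\mathcal N(0,1)$ is $o_p(1)$ uniformly in $f$. Therefore $\sqrt{\ns}\,\wh{\mathrm{se}}(f)/\sigma_{L,M}(f)\to1$ in probability, uniformly in $f$. The maps $\max_f|\phi_f|$ are uniformly Lipschitz. It follows that the law of the studentized maximum, and the conditional law of its starred version, are at bounded Lipschitz distance $o(1)$ and $o_p(1)$ from the law of $Q=\max_f|\phi_f(W_\alpha,\alpha\mathcal Z)|$.

For the maximum modulus of jointly Gaussian standard normal variables, \citet[Corollary~2.1]{CCK14} prove that $\sup_t\PP(|Q-t|\le\epsilon)\le4\epsilon(\EE Q+1)$. Here $\EE Q$ is bounded. Both approximations therefore hold in Kolmogorov distance. Since $Q$ has a continuous law, the coverage statement follows.
\end{proof}

\begin{myrem}\label{rem:variance}
Consider an aperiodic recurrent model in which some $q_{ij}$ charges two different lengths. The argument for \eqref{eq:fatou}, with $i_0$ averaged over $\alpha$, gives $\liminf_m\VV\{\alpha\mathcal Z^r(m)\}>0$. The DTIHT envelope may then include every $m\le M$, apart from the finitely many ordinates for which this limiting variance is zero.
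\end{myrem}

\section{Restriction effects}\label{S:5}

\citet{THV26} show that the unrestricted MTTF is not identifiable at a fixed horizon. With a growing horizon, the question is whether the restriction effect vanishes faster than the sampling error. The next result gives the exact answer under a moment assumption. Its second part iterates their two-kernel construction.

\begin{proposition}\label{prop:threshold}
Let $\beta\ge2$ be real, and consider an admissible design with $M\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\Dn$ can be reached from every operational state, that $\EE_i\xi^\beta<\infty$ for $i\in\Up$, and that $\ns=O(M^{2\beta-2})$. Then $\sqrt{\ns}(\MTTF-\MTTF_M)\to0$. Hence, under the conditions of Theorem~\ref{thm:inference}, the Wald interval has asymptotic level $1-\gamma$ for the unrestricted MTTF.
\item[(b)] Let $\ns$ be either $LM$ or $L$, and suppose that $\limsup\ns/M^{2\beta-2}=\infty$. For every sequence of estimators $\widetilde\theta$, there is a two-state model of the corresponding type, with finite sojourn moments of order $\beta$, for which $\sqrt{\ns}(\widetilde\theta-\MTTF)$ is not bounded in probability.
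\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $\Up$ we have $R-R^M=(I-q)^{-1}\{H-\langle H^M\rangle_M+(q-q^M)R^M\}$. Evaluation at $z=1$ gives
\[
0\le\MTTF-\MTTF_M\le C\sum_{i\in\Up}\sum_{u\ge M_i}H_i(u)
\le C\sum_{i\in\Up}M_i^{1-\beta}\,\EE_i(\xi^\beta;\xi>M_i)=o(M^{1-\beta}).
\]

(b) Choose a subsequence of designs, with horizons $m_k$ and values $a_k$ of $\ns$, such that $a_k\ge16^km_k^{2\beta-2}$ for $k\ge1$. Start in the operational state $1$. Take $q_{21}(1)=1$ if $\ns=LM$, and $q_{22}(1)=1$ if $\ns=L$. For $\eta\in\{0,1\}^{\mathbb N}$, let $q_{12}$ place mass $2^{-k-1}m_k^{-\beta}$ at $(2+\eta_k)m_k$ for each $k$, and the remaining mass at $1$. Its moment of order $\beta$ is at most $1+3^\beta$.

Changing $\eta_k$ leaves the law of the data in the $k$th design unchanged, because both locations exceed $m_k$. It changes the MTTF by $2^{-k-1}m_k^{1-\beta}\ge2^{k-1}a_k^{-1/2}$. So the probability that $a_k^{1/2}|\widetilde\theta-\MTTF|\ge2^{k-2}$, averaged over independent fair bits $\eta$, is at least $1/2$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some $\eta$.
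\end{proof}

The condition is $L=O(M^{2\beta-3})$ for recurrent models and $L=O(M^{2\beta-2})$ for non-repairable ones. It concerns only the unrestricted target. The results of Section~\ref{S:4} need no such condition.

\begin{myrem}
The simulated model of \citet{THV26} is recurrent, starts in a fixed state and has geometric tails. They report a coverage of $0.950$ for $\MTTF_{50}$ with $L=100$. In that design the last operational row has mean total exposure $100H_1(49)\approx0.03$, so it is usually never visited. This agrees with Theorem~\ref{thm:inference}. In their model the operational sojourn has standard deviation about $8.83$ and the mean cycle length is about $23.56$. For $M=50$ and $L=5000$, formula \eqref{eq:variance} gives the standard error $8.83\{23.56/(LM)\}^{1/2}\approx0.086$, close to their fixed-horizon value $0.084$.
\end{myrem}

\section{Conclusion}\label{S:6}

Many short trajectories, a few long ones and all intermediate designs are covered by one limit theorem for the likelihood estimator. When the horizon grows, convergence in norm is decided by a moment condition on the sojourn times, and sparsely exposed rows are harmless. The fixed-horizon covariance formulas remain valid for the moments of the time to failure and for DTIHT envelopes with a growing number of ordinates. A relation between $L$ and $M$ is needed only when the target depends on ages beyond the horizon.

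The results are asymptotic statements for a fixed kernel and a common horizon, and no rate is claimed for the coverage error. The studentized envelope requires normalized variances bounded away from zero. For a non-repairable system this excludes the remote ordinates, although the uniform limit of Theorem~\ref{thm:dtiht} still holds there. Random censoring and continuous time are not treated.

\end{document}
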